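# Sharp error bounds for the stepwise characterization of lexicographic preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goswami, Mitra and Sen characterize lexicographic preferences by axioms that involve two attributes at a time. This paper determines how far their nonreversibility axiom can be relaxed. We consider complete, transitive, strong monotone, Borel and pairwise lexicographic preferences over $n\ge3$ attributes whose levels are drawn independently from atomless distributions. There are three results: (i) violations of the lexicographic order at most add up over adjacent pairs of attributes, and the resulting bound is exact for every attribute after the first; (ii) when the axiom holds outside sets of prescribed measure, the worst case is given by an exact square law; and (iii) when every pair has violation rate at most $\eta$, the worst-case Kendall correlation between the preference and its most important attribute is $\max\{0,1-(n-1)\eta\}^2$, up to a term that vanishes as $n$ grows.

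**Keywords:** lexicographic preferences; pairwise lexicographic preferences; nonreversibility under additional attributes (NRAA); violation rate; exceptional set

## 1 Introduction

Suppose an individual ranks alternatives that have many attributes, and an analyst wants to know whether the ranking is lexicographic. The alternatives could be apartments, described by size, location, noise and so on. Two apartments that differ in every respect are hard to compare, so the analyst asks about apartments that differ in only two. Most answers follow one order of importance, but a few do not. What can she conclude about choices in which all attributes vary?

The axiomatic literature treats the case where no answer deviates. Fishburn (1975) derives lexicographic preferences from a noncompensation axiom, and Mitra and Sen (2014) give another proof of his theorem. Petri and Voorneveld (2016) and Lahiri (2025) offer further characterizations. These works restrict comparisons in which any number of attributes vary.

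The closest work is Goswami, Mitra and Sen (2022), henceforth GMS, who show that two attributes at a time are enough. Their first three axioms make the preference lexicographic on each pair of attributes when the others are at level zero. Their fourth axiom, nonreversibility under additional attributes (NRAA), carries these comparisons over to every common level of the other attributes. GMS suggest using this approach in experiments, and they discuss the practice of deleting observations from a data set. Their theorem, however, gives no conclusion once a single comparison violates NRAA. We know of no earlier bound on what survives in that case.

### 1.1 The results

We keep the first three axioms of GMS, together with strong monotonicity and measurability, and we allow NRAA to fail. Attribute levels are drawn independently from atomless distributions. Closeness to the lexicographic order is measured by numbers $\tau_1,\dots,\tau_{n-1}$. Here $\tau_k$ is Kendall's correlation between the preference and the $k$-th most important attribute, among alternatives that agree on all more important attributes. It equals one for a lexicographic preference, and zero if attribute $k$ predicts choices no better than a coin.

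Failures of NRAA can be counted in two ways. One can record how often a two-attribute comparison goes the wrong way (Theorems 1 and 3). Alternatively, in the spirit of Houtman and Maks (1985), one can record the share of alternatives that must be deleted to restore the axiom (Theorem 2). Table 1 gives the worst cases, where $t_+=\max\{t,0\}$.

**Table 1 Worst-case value of $\tau_k$**

| Requirement on every pair | $k=1$ | $2\le k\le n-1$ |
|---|---|---|
| Violation rate at most $\eta$ | $(1-(n-1)\eta)_+^2-o(1)$ | $(1-2(n-k)\eta)_+$ |
| NRAA outside a set of measure at most $\varepsilon$ | $(1-(n-1)\varepsilon)_+^2$ | $(1-(n-k)\varepsilon)_+^2$ |

The first entry is asymptotic as $n\to\infty$. The other three are exact for every $n\ge3$.

With eleven attributes, for instance, 99% agreement on the ten adjacent pairs guarantees 90% agreement when all attributes vary. On the other hand, 90% agreement on each of the 55 pairs is compatible with $\tau_1=0$. The table also shows that the most important attribute is special: for large $n$, it withstands about twice the violation rate that the second attribute does.

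### 1.2 Methods and related work

Our question resembles the one that Kalai (2002) and Mossel (2012) study for Arrow's theorem. They keep independence and allow transitivity to fail with small probability, whereas we keep transitivity.

We redraw one attribute at a time, as in the variance inequality of Efron and Stein (1981) and Steele (1986). The sharp constants come from two inequalities proved here. The first (Lemma 3) concerns two pairs of stochastically ordered distributions; Rockel (2026) gives a different sharp bound for one such pair. The second (Lemma 4) bounds from below the probability that a function takes the same value at two independent points. The proof of Theorem 3 also uses the hypercontractive method of Kahn et al. (1988) and Friedgut (1998).

Section 2 sets out the framework. Section 3 treats violation rates and Section 4 treats exceptional sets. The main result is in Section 5, and Section 6 discusses the assumptions. The longer proofs are collected in the Appendix.

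## 2 The analytical framework

The set of attributes is $N=\{1,\dots,n\}$ with $n\ge3$, and the set of alternatives is $X=\mathbb R^n_+$. A preference relation $\succsim$ is *strong monotone* if $x\ge y$ and $x\ne y$ imply $x\succ y$. It is *Borel* if $\{(x,y):x\succsim y\}$ is a Borel set. It is *pairwise lexicographic* if, for each pair of attributes, its restriction to the alternatives that are zero outside the pair is lexicographic.

**Result 1** (GMS, Theorems 2 and 3) *A complete and transitive preference on $X$ satisfies Axioms 1–3 of GMS if and only if it is pairwise lexicographic. It is lexicographic if and only if it also satisfies NRAA.*

**Definition 1** A preference is *admissible* if it is complete, transitive, strong monotone, Borel and pairwise lexicographic.

Attribute $i$ has priority over $j$ at the zero level exactly when the $i$-th unit vector is strictly preferred to the $j$-th. These priorities therefore form a linear order. We number the attributes so that $1$ is the most important, $2$ is the next, and so on. "The lexicographic order" always refers to this numbering.

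Throughout, $\mu=\mu_1\times\dots\times\mu_n$ is a product of atomless Borel probability measures on $\mathbb R_+$.

### 2.1 Some useful concepts

#### 2.1.1 Violation rates

**Definition 2** Let $S\subseteq N$ be nonempty. An *$S$-comparison* is a random pair $(x,y)$, where $x$ has law $\mu$ and $y$ is obtained by independently redrawing the attributes in $S$. A *violation* occurs if the alternative with the higher level of attribute $\min S$ is not strictly preferred. Denote its probability by $v(S)$, and put
$$\eta_{ij}=v(\{i,j\})\quad(i<j),\qquad \tau_k=1-2v(\{k,\dots,n\})\quad(1\le k<n).$$

Let $\sigma(x,y)$ be $1$, $0$ or $-1$ according as $x\succ y$, $x\sim y$ or $y\succ x$. By strong monotonicity, an indifference set meets each line parallel to an axis at most once. Indifference thus has probability zero, and with $i=\min S$,
$$1-2v(S)=\mathbb E[\operatorname{sgn}(x_i-y_i)\,\sigma(x,y)].\tag{1}$$

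#### 2.1.2 Exceptional sets

**Definition 3** A Borel set $E\subseteq X$ is *exceptional* for $\{i,j\}$ if $\succsim$ agrees with the lexicographic order on any two alternatives in $X\setminus E$ that coincide outside $\{i,j\}$.

For an admissible preference, NRAA is the statement that the empty set is exceptional for every pair.

#### 2.1.3 Order preserving functions

A Borel function $h:X\to\mathbb R$ is *order preserving* if $x\succsim y$ implies $h(x)\ge h(y)$. Such a function is nondecreasing in each attribute, and $h(x)>h(y)$ implies $x\succ y$. Its sublevel sets are unhappy sets in the sense of GMS.

**Lemma 1** *If a probability measure $\nu$ on $X$ gives measure zero to every indifference set of an admissible preference, then some order preserving $u:X\to[0,1]$ is uniformly distributed under $\nu$.*

**Lemma 2** *Let $(s,z)$ and $(t,z')$ be independent draws from $\mu$, where $s,t$ are the levels of attribute $1$. For an admissible preference, $\tau_1\ge0$, and for every order preserving $h$,*
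$$\tau_1\ge\Pr[h(s,z)=h(s,z')]-2\Pr[h(s,z)=h(t,z')].$$

**Proof** Both lemmas are proved in the Appendix. ∎

**Remark 1** The pairwise lexicographic property is used only to number the attributes. The lemmas therefore remain valid for attributes $k,\dots,n$ when the first $k-1$ levels are fixed. Averaging over those levels gives $\tau_k\ge0$.

## 3 Violations on adjacent pairs

For probability measures $P,Q$ on $X$, let $\sigma(P,Q)$ be the expectation of $\sigma(x,y)$ for independent draws $x$ from $P$ and $y$ from $Q$. Say that $P$ *dominates* $Q$ if the two can be coupled so that $x\succsim y$ always.

**Lemma 3** *Let $P_0,P_1,Q_0,Q_1$ give measure zero to every indifference set of an admissible preference. If $P_1$ dominates $P_0$ and $Q_1$ dominates $Q_0$, then*
$$|\sigma(P_0,Q_0)+\sigma(P_1,Q_1)-\sigma(P_0,Q_1)-\sigma(P_1,Q_0)|\le\sigma(P_1,P_0)+\sigma(Q_1,Q_0).$$

**Proof** In the Appendix. ∎

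**Theorem 1**

(i) *Every admissible preference satisfies, for $1\le k<n$,*
$$\tau_k\ge\Big(1-2\sum_{j>k}\eta_{j-1,j}\Big)_+.$$

(ii) *For any $a_3,\dots,a_n\ge0$, some admissible preference has $\eta_{1j}=0$ for all $j>1$, has $\eta_{ij}\le a_j$ for all $2\le i<j$, and has $\tau_k=(1-2\sum_{j>k}a_j)_+$ for all $2\le k<n$.*

**Proof** (i) Put $T_j=1-2v(\{k,\dots,j\})$, so that $T_{k+1}=1-2\eta_{k,k+1}$ and $T_n=\tau_k$. By Remark 1, it suffices to show that $|T_j-T_{j-1}|\le2\eta_{j-1,j}$ for $j\ge k+2$.

Let $i=j-1$. Draw independently:

- common levels for the attributes outside $\{k,\dots,j\}$;
- two vectors $\alpha,\beta$ of levels for attributes $k,\dots,i-1$;
- two levels of attribute $j$, labelled so that $w_0<w_1$.

For $c=0,1$, let $P_c$ be the law of the alternative formed from the common levels, $\alpha$, $w_c$ and a fresh draw of attribute $i$. Define $Q_c$ likewise with $\beta$. By strong monotonicity, Lemma 3 applies to these four measures.

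Choosing one of $w_0,w_1$ by a fair coin gives a draw from $\mu_j$. Putting the two in random order gives two independent draws. Hence, by (1),
$$T_{j-1}=\tfrac12\mathbb E\big[\operatorname{sgn}(\alpha_k-\beta_k)\,(\sigma(P_0,Q_0)+\sigma(P_1,Q_1))\big],$$
$$T_j=\tfrac12\mathbb E\big[\operatorname{sgn}(\alpha_k-\beta_k)\,(\sigma(P_0,Q_1)+\sigma(P_1,Q_0))\big].$$

In an $\{i,j\}$-comparison, the alternative with the higher level of $j$ wins if it also has the higher level of $i$, and otherwise wins only through a violation. It thus wins with probability $\frac12+\eta_{ij}$. Consequently $\mathbb E\sigma(P_1,P_0)=\mathbb E\sigma(Q_1,Q_0)=2\eta_{ij}$, and Lemma 3 gives the claim. Part (ii) follows from Example 1. ∎

**Example 1 (the first attribute selects the second)** Put $r_k=(1-2\sum_{j>k}a_j)_+$ for $2\le k\le n$. Choose disjoint Borel sets $B_3,\dots,B_n\subseteq(0,\infty)$ with $\mu_1(B_j)=r_j-r_{j-1}\le2a_j$.

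Compare alternatives first by attribute $1$. If they have the same level of it and this level lies in $B_j$, compare them next by attribute $j$, and then by the others in their usual order. If the level lies in no $B_j$, use the lexicographic order. This is a conditionally lexicographic preference in the sense of Booth et al. (2010), and it is admissible.

Clearly $\eta_{1j}=0$. For $2\le i<j$, the priority of $i$ over $j$ is reversed exactly when $x_1\in B_j$, so $\eta_{ij}=\mu_1(B_j)/2\le a_j$. For $k\ge2$, a $\{k,\dots,n\}$-comparison is a violation with probability $\frac12$ if $x_1\in\bigcup_{j>k}B_j$, and with probability zero otherwise. Hence $\tau_k=r_k$.

## 4 Nonreversibility outside exceptional sets

A small exceptional set is more informative than a small violation rate. The gain is measured by the next inequality.

**Lemma 4** *Let $\xi=(\xi_1,\dots,\xi_m)$ have independent real coordinates, and let $\xi'$ be an independent copy. Let $h,h_1,\dots,h_m$ be bounded Borel functions such that $h_j$ does not depend on coordinate $j$. Then*
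$$\Pr[h(\xi)=h(\xi')]\ge\Big(1-\sum_j\Pr[h(\xi)\ne h_j(\xi)]\Big)_+^2.$$

**Proof** In the Appendix. ∎

**Theorem 2** *Let $\varepsilon_2,\dots,\varepsilon_n\ge0$ and $q_k=(1-\sum_{j>k}\varepsilon_j)_+$.*

(i) *Consider an admissible preference and $1\le k<n$. Suppose that for each $j>k$, some pair $\{i,j\}$ with $k\le i<j$ has an exceptional set of measure at most $\varepsilon_j$. Then $\tau_k\ge q_k^2$.*

(ii) *Some admissible preference has $\tau_k=q_k^2$ for all $1\le k<n$, while every pair $i<j$ has an exceptional set of measure at most $\varepsilon_j$ and satisfies $\eta_{ij}\le\varepsilon_j$.*

**Proof** (i) First let $k=1$, and take $u$ from Lemma 1 with $\nu=\mu$. Fix $j\ge2$, its partner $i$, and the exceptional set $E$. Let $u_j(x_{-j})$ be the $\mu_j$-average of $u(t,x_{-j})$ over those $t$ with $(t,x_{-j})\notin E$. Set it to zero if these $t$ form a null set.

We claim that $u=u_j$ almost everywhere outside $E$. The argument is the one Debreu (1954) uses to show that the lexicographic order has no utility function. Fix the attributes outside $\{i,j\}$, and let $U_s$ be the set of values of $u$ at the nonexceptional alternatives with $x_i=s$. If $s>s'$, every element of $U_s$ is at least every element of $U_{s'}$. So only countably many $U_s$ contain more than one element. Since $\mu_i$ is atomless, the claim follows from Fubini's theorem.

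Thus $\Pr[u\ne u_j]\le\varepsilon_j$. Apply Lemma 4 with attribute $1$ fixed, and then average over its level. The function $t\mapsto(1-t)_+^2$ is convex and nonincreasing, so
$$\Pr[u(s,z)=u(s,z')]\ge q_1^2.$$
As $u$ is uniformly distributed, Lemma 2 gives $\tau_1\ge q_1^2$.

For $k>1$, fix the first $k-1$ levels and apply this argument to the corresponding sections of the exceptional sets. Then average, using convexity once more. Part (ii) follows from Example 2. ∎

**Example 2 (attention to an outstanding attribute)** For $j\ge2$, choose $t_j\in[0,\infty]$ with $\Pr[x_j\le t_j]=q_{j-1}/q_j$, reading $0/0$ as $1$. Call attribute $j$ *outstanding* at $x$ if $x_j>t_j$. The probability that no attribute after $k$ is outstanding is $q_k$.

If all coordinates of $x$ are positive and some attribute is outstanding, let $J(x)$ be the largest outstanding index and put $\rho(x)=(J(x),x_{J(x)})$. Otherwise put $J(x)=0$ and $\rho(x)=(0,0)$. Rank the alternatives by comparing the vectors
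$$(\rho(x),x_1,\dots,x_n)$$
lexicographically. Like the lexi-max preference discussed by GMS, this rule first looks at one unusually high level. The score $\rho$ is nondecreasing and vanishes whenever a coordinate is zero, so the preference is admissible.

Let $S\subseteq N$ and $i=\min S$. Suppose $x,y$ have positive coordinates and coincide outside $S$, with $x$ lexicographically above $y$. If $J(y)\notin S\setminus\{i\}$, then either $J(y)=0$ or $x_{J(y)}\ge y_{J(y)}$. In both cases $\rho(x)$ is at least $\rho(y)$, so $x\succ y$.

It follows that $\{J=j\}$, together with the null set of alternatives having a zero coordinate, is exceptional for every pair $i<j$. Its measure is $q_j-q_{j-1}\le\varepsilon_j$. Moreover, the event $J(y)=j$ is independent of attribute $i$ when $i<j$. Therefore
$$v(S)\le2\Pr\big[y_i<x_i,\ J(y)\in S\setminus\{i\}\big]\le\sum_{j\in S\setminus\{i\}}\varepsilon_j.\tag{2}$$

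Finally, consider a $\{k,\dots,n\}$-comparison. With probability $q_k^2$, neither alternative has an outstanding attribute after $k$, and then almost surely there is no violation. Otherwise the ranking is almost surely determined by the attributes after $k$, and a violation has probability $\frac12$. Hence $\tau_k=q_k^2$.

## 5 The main result

In Example 1, a more important attribute decides which pairs are reversed, and so spreads the violations thinly. No attribute can play this role for attribute $1$. The next theorem shows that Example 2 is then asymptotically the worst case, even when only violation rates are controlled.

Let $W_k(n,\eta)$ be the infimum of $\tau_k$ over the admissible preferences that satisfy $\eta_{ij}\le\eta$ for all $i<j$.

**Theorem 3** *There is a sequence $\delta_n\to0$ such that the following hold for every $n\ge3$, every $\eta\ge0$ and every product $\mu$ of atomless distributions.*

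(i) $W_k(n,\eta)=(1-2(n-k)\eta)_+$ *for* $2\le k<n$.

(ii) $(1-(n-1)\eta)_+^2-\delta_n\le W_1(n,\eta)\le(1-(n-1)\eta)_+^2$.

**Proof** Part (i) is Theorem 1 with all $a_j=\eta$. The upper bound in (ii) is Theorem 2(ii) with all $\varepsilon_j=\eta$. The lower bound is proved in the Appendix. ∎

**Remark 2** The critical violation rate for the most important attribute is thus $(1+o(1))/n$. We do not determine $W_1$ exactly for fixed $n$. For explicit estimates, put $\lambda=(n-1)\eta$. If $\lambda\le1$, Theorems 1 and 2 give $1-2\lambda\le W_1\le1-2\lambda+\lambda^2$.

## 6 Discussion on the assumptions

### 6.1 More than two attributes at a time

Varying a few more attributes does not remove the dependence on $n$. Take $\varepsilon_j=1/(n-1)$ in Example 2. By (2), every set of $r$ attributes has violation rate at most $(r-1)/(n-1)$, and yet $\tau_1=0$.

### 6.2 Robustness of the bounds

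**Example 3 (no adjacent pair can be omitted from Theorem 1)** Fix $j\ge2$. Place the alternatives with a zero coordinate at the bottom, in lexicographic order. Rank the others lexicographically with priorities $j,\dots,n,1,\dots,j-1$. This preference is admissible, and every adjacent pair other than $\{j-1,j\}$ has violation rate zero. However, $\tau_k=0$ for all $k<j$.

**Example 4 (the bounds fail with atoms)** Let each attribute equal $1$ or $2$ with equal probability. Give $x$ the score $\sum_jx_j$ if all its coordinates are positive, and zero otherwise. Rank by score and break ties lexicographically. This preference is admissible.

Two sampled alternatives that differ in at most two attributes are ordered by dominance or have equal scores, so they are ranked lexicographically. Now let all attributes vary and condition on $x_1>y_1$. By the central limit theorem, the probability that $x\succ y$ tends to $\frac12$ as $n\to\infty$.

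## Appendix

**Proof of Lemma 1** Let $L(x)=\{y:x\succsim y\}$ and $u_0(x)=\nu(L(x))$. This function is Borel and order preserving.

Suppose a level set $A$ of $u_0$ has positive measure, and fix $a\in A$. For $x\in A$, the sets $L(x)$ and $L(a)$ are nested and have equal measure. Hence, for almost all $(x,y)\in A\times A$,
$$x\succsim y\iff y\in L(a),\qquad y\succsim x\iff x\in L(a).$$
Almost every pair from $A\cap L(a)$ is then indifferent, so this set is null. Almost every pair from $A\setminus L(a)$ is unranked, so this set is null by completeness. This is a contradiction. Thus $u_0$ has a continuous distribution function $F$, and $u=F\circ u_0$ is as required. ∎

**Proof of Lemma 2** Let $V$ be the event of a violation between $(s,z)$ and $(t,z')$. Let $V'$ be the event of a violation between $(s,z')$ and $(t,z)$. We argue for $s>t$; for $s<t$, reverse all comparisons. If both events occurred, we would have
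$$(t,z')\succsim(s,z)\succ(t,z)\succsim(s,z')\succ(t,z'),$$
which is impossible. So $\tau_1=1-\Pr V-\Pr V'$ is the probability that neither occurs, and in particular $\tau_1\ge0$.

Suppose $h(s,z)=h(s,z')$. If $V$ occurs, then
$$h(t,z')\ge h(s,z)=h(s,z')\ge h(t,z'),$$
so $h(s,z)=h(t,z')$. Likewise $V'$ implies $h(s,z')=h(t,z)$. These two equalities have the same probability, and the bound follows. ∎

**Proof of Lemma 3** Apply Lemma 1 to the average of the four measures. Let $F_c$ and $G_c$ be the distribution functions of $u$ under $P_c$ and $Q_c$. They are nondecreasing and sum to $4t$ on $[0,1]$, so they are Lipschitz. Ties in $u$ between independent draws have probability zero, and hence
$$\sigma(P_a,Q_b)=\int_0^1(G_bF_a'-F_aG_b').$$

Put $A=F_0-F_1$ and $B=G_0-G_1$. By dominance these functions are nonnegative, and they vanish at $0$ and $1$. The left side of the lemma equals $|\int(AB'-BA')|$. For the right side,
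$$\sigma(P_1,P_0)=\int(F_0F_1'-F_1F_0')=\int A\,(F_0'+F_1')\ge\int A\,|A'|,$$
and similarly $\sigma(Q_1,Q_0)\ge\int B\,|B'|$.

Let $M=\min\{A,B\}$. Since $|B-A|=A+B-2M$, almost everywhere we have
$$AB'-BA'=|B-A|\,(B-A)'+(2M-B)B'-(2M-A)A'.$$
The first term is the derivative of $\frac12(B-A)|B-A|$, so its integral is zero. Also $|2M-A|\le A$ and $|2M-B|\le B$. Therefore
$$\Big|\int(AB'-BA')\Big|\le\int A\,|A'|+\int B\,|B'|.\qquad∎$$

**Proof of Lemma 4** We may assume that all the functions take finitely many values. Indeed, rounding them down to multiples of $2^{-a}$ does not increase $\Pr[h\ne h_j]$, and the events that the rounded values of $h(\xi),h(\xi')$ coincide decrease to $\{h(\xi)=h(\xi')\}$ as $a\to\infty$.

For probability vectors $p,r$, let $\Delta(p,r)=\sum_c(p_c-r_c)_+$ be the total variation distance. Write $\hat p=p/\|p\|$, using the Euclidean norm. We claim that
$$\|p\|\le\langle p,\hat r\rangle+\Delta(p,r).\tag{3}$$
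Put $\theta=\langle\hat p,\hat r\rangle\ge0$. The entries of $\hat p$ and $\hat r$ lie in $[0,1]$, so
$$\|p\|-\theta\|r\|=\langle p-r,\hat p\rangle\le\Delta(p,r),\qquad \|r\|-\theta\|p\|=\langle r-p,\hat r\rangle\le\Delta(p,r).$$
Use the first inequality if $\|p\|\ge\|r\|$, and the second otherwise. In both cases $(1-\theta)\|p\|\le\Delta(p,r)$, which is (3).

Let $p_j$ and $r_j$ be the conditional laws of $h(\xi)$ and $h_j(\xi)$ given $\xi_1,\dots,\xi_j$. Then $\mathbb E\Delta(p_j,r_j)\le\Pr[h\ne h_j]$. By independence, $r_j$ depends only on $\xi_1,\dots,\xi_{j-1}$, so
$$\mathbb E\langle p_j,\hat r_j\rangle=\mathbb E\langle p_{j-1},\hat r_j\rangle\le\mathbb E\|p_{j-1}\|.$$
Now (3) gives $\mathbb E\|p_j\|\le\mathbb E\|p_{j-1}\|+\Pr[h\ne h_j]$. Sum over $j$, and note that $\|p_m\|=1$ and $\|p_0\|^2=\Pr[h(\xi)=h(\xi')]$. ∎

The remaining proof uses two published results.

**Result 2** (Hoeffding 1963) *The average of $w$ independent $[0,1]$-valued variables exceeds its mean by at least $t$ with probability at most $e^{-2wt^2}$. The same bound holds for falling short of the mean.*

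**Result 3** (O'Donnell 2014, Chapters 8 and 10) *A function $G$ on a finite product probability space has an orthogonal decomposition $G=\sum_TG^T$, indexed by sets of coordinates, such that $\sum_{T\subseteq S}G^T$ is its conditional expectation given the coordinates in $S$. Suppose each value of each coordinate has probability at least $p>0$, and $G^T=0$ whenever $|T|>d$. Then $\|G\|_4\le\kappa\|G\|_2$, where $\kappa$ depends only on $p$ and $d$.*

**Proof of the lower bound in Theorem 3(ii)** Since $\tau_1\ge0$, we may assume $\lambda=(n-1)\eta\le1$. The quantile functions of the $\mu_j$ are strictly increasing. Pulling the preference back through them, we may also assume that $x$ is uniform on $(0,1)^n$.

Fix integers $K\ge2$, $m\ge4$ and $d\ge1$, and put $\gamma=1/m$. Below, $C$ denotes absolute constants, and $o(1)$ denotes terms that vanish as $n\to\infty$ at a rate depending only on $K,m,d$.

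Take $u$ from Lemma 1 and let $h=\min\{\lfloor Ku\rfloor,K-1\}$. This function is order preserving and takes $K$ equally likely values. Let $x^{(j)}$ be $x$ with $x_j$ replaced by an independent draw $x_j'$. Put
$$I_j=\mathbb E|h(x)-h(x^{(j)})|,\qquad I=\sum_{j=1}^nI_j.$$

The plan is to round every attribute to a finite grid, apply Lemma 4 given the rounded levels, and show that the rounded levels of attributes $2,\dots,n$ carry almost no information about $h$.

*Step 1. Uniformly in $b\le n$,*
$$\max_{j\ge2}I_j\le K\sqrt{2\eta},\qquad\sum_{j=2}^bI_j\le CKb/n+o(1).\tag{4}$$
*In particular, as $I_1\le K$, we have $I\le CK$ for large $n$.*

The function $h$ is the sum of the $K-1$ nested indicators $f=\mathbf 1[h\ge c]$, and $I_j$ is the sum of the corresponding quantities $I_j(f)$. It suffices to prove (4) for one such $f$, without the factor $K$.

Fix $i<j$. Given $x_{-i}$, let $g\in[0,1]$ be the level of attribute $i$ below which $f=0$ and above which $f=1$. Let $g'$ be the same threshold after $x_j$ is redrawn. Then
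$$I_j(f)=\mathbb E|g-g'|,\qquad I_i(f)=\mathbb E[g(1-g)+g'(1-g')].$$
If both levels of attribute $i$ in an $\{i,j\}$-comparison fall between $g$ and $g'$, one of their two orders produces a violation. Hence $\mathbb E(g-g')^2\le2\eta$, which gives $I_j(f)\le\sqrt{2\eta}$.

Let $\ell$ be the length of the part of $[\frac14,\frac34]$ that lies between $g$ and $g'$. If $\ell\ge\frac1{96}$, then $\ell\le96(g-g')^2$. If $0<\ell<\frac1{96}$, one of $g,g'$ lies in $[\frac14,\frac34]$, so $g(1-g)+g'(1-g')\ge\frac3{16}>16\ell$. Therefore
$$\Pr\big[f(x)\ne f(x^{(j)}),\ \tfrac14\le x_i\le\tfrac34\big]=\mathbb E\ell\le\tfrac1{16}I_i(f)+192\eta.$$

Let $N_j=\{i:j/2\le i<j\}$, which has $w_j=\lfloor j/2\rfloor$ elements. By Result 2, except with probability $e^{-w_j/8}$, at least a quarter of the levels $x_i$ with $i\in N_j$ lie in $[\frac14,\frac34]$. Thus
$$I_j(f)\le e^{-w_j/8}+\frac1{4w_j}\sum_{i\in N_j}I_i(f)+768\eta.\tag{5}$$

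Put $R=\lceil n^{1/4}\rceil\ge2$ and sum (5) over $R<j\le b$. Only indices $i\ge2$ appear on the right. Each appears for at most $i$ values of $j$, always with $w_j\ge i/2$. The omitted terms $2\le j\le R$ total at most $R\sqrt{2\eta}=o(1)$. We obtain
$$\sum_{j=2}^bI_j(f)\le\frac12\sum_{i=2}^bI_i(f)+768b\eta+o(1).$$
Since $\eta\le2/n$, this proves (4).

*Step 2. Rounding.* Call a level $t$ *extreme* if $t<\gamma$ or $t>1-\gamma$. Put $\bar t=\gamma$ in the first case and $\bar t=1-\gamma$ in the second. Otherwise let $\bar t$ be $t$ rounded down to a multiple of $\gamma^2$. Define $h_j(x)=h(\bar x_j,x_{-j})$. We claim that
$$\sum_{j=1}^n\Pr[h\ne h_j]\le\lambda+CK\sqrt\gamma+o(1).\tag{6}$$

First consider levels that are not extreme. On a line in direction $j$, let $g$ be the threshold of one indicator $f$. Rounding can change $f$ only if $\gamma\le g\le1-\gamma$ and $x_j\in[g,g+\gamma^2]$. For such $g$, this has probability at most $\gamma^2\le\gamma\cdot2g(1-g)$. These levels therefore contribute at most $\gamma I$ to (6).

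Let $D_j$ be the event that $x_j$ is extreme and $h(x)\ne h_j(x)$. If $D_j$ occurs and $x_j'$ is not extreme, monotonicity gives
$$h(x^{(j)})<h(x)\ \text{ if }x_j>1-\gamma,\qquad h(x^{(j)})>h(x)\ \text{ if }x_j<\gamma.\tag{7}$$
Hence $\Pr D_j\le I_j/(1-2\gamma)\le2I_j$. Also $\Pr D_1\le2\gamma$. With $b=\lceil\sqrt\gamma\,n\rceil$, inequality (4) yields
$$\sum_{j\le b}\Pr D_j\le CK\sqrt\gamma+o(1).$$

Now let $j>b$ and $i<j$. The pair $(x^{(i)},x^{(j)})$ is an $\{i,j\}$-comparison. By (7), it is a violation whenever the following three conditions hold:

(a) $D_j$ occurs and $x_j'$ is not extreme;

(b) $x_i'<x_i$ if $x_j>\frac12$, and $x_i'>x_i$ otherwise;

(c) $h(x^{(i)})=h(x)$.

In these violations the first alternative has an extreme level of $j$ and the second does not. The two alternatives are exchangeable, so such violations have probability at most $\eta/2$.

Given $x$, condition (b) has probability $\pi_{ij}$, where $\pi_{ij}=x_i$ if $x_j>\frac12$ and $\pi_{ij}=1-x_i$ otherwise. Therefore
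$$(1-2\gamma)\,\mathbb E[\mathbf 1_{D_j}\pi_{ij}]\le\frac\eta2+\Pr[x_j\text{ extreme},\ h(x^{(i)})\ne h(x)].$$
For fixed $j$, the variables $\pi_{ij}$ with $i<j$ are independent and uniform, and there are at least $b$ of them. Their average is at least $\frac12-\gamma$, except with probability $e^{-2b\gamma^2}$. Averaging over $i<j$ gives
$$\frac{(1-2\gamma)^2}{2}\Pr D_j\le\frac\eta2+e^{-2b\gamma^2}+\frac1b\sum_{i=1}^n\Pr[x_j\text{ extreme},\ h(x^{(i)})\ne h(x)].$$

Except with probability $e^{-2n\gamma^2}$, at most $3\gamma n$ coordinates of $x$ are extreme. So the last term, summed over $j$, is at most
$$\frac{3\gamma nI+n^2e^{-2n\gamma^2}}{b}\le3\sqrt\gamma\,I+o(1).$$
It follows that
$$\sum_{j>b}\Pr D_j\le\frac{\lambda+6\sqrt\gamma\,I}{(1-2\gamma)^2}+o(1)\le\lambda+CK\sqrt\gamma+o(1).$$
This completes the proof of (6).

*Step 3. Applying Lemma 4.* Let $\bar x=(\bar x_1,\dots,\bar x_n)$ and $G_c=\Pr[h(x)=c\mid\bar x]$. Given $\bar x$, the coordinates of $x$ are independent and $h_j$ does not depend on $x_j$. Apply Lemma 4 conditionally and average. By convexity and (6),
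$$\sum_c\mathbb EG_c^2\ge(1-\lambda)^2-CK\sqrt\gamma-o(1).\tag{8}$$

*Step 4. Discarding $\bar x_2,\dots,\bar x_n$.* Every value of $\bar x_j$ has probability at least $\gamma^2$, so Result 3 applies to $G=G_c$. Put
$$L_j=\sum_{T\ni j}G^T=\mathbb E\big[\mathbf 1[h(x)=c]-\mathbf 1[h(x^{(j)})=c]\ \big|\ \bar x\big].$$
Then $|L_j|\le1$ and $\mathbb E|L_j|\le I_j$. Hence
$$\sum_{|T|>d}\|G^T\|_2^2\le\frac1d\sum_j\|L_j\|_2^2\le\frac Id.$$

Let $H_j$ be the sum of the $G^T$ with $j\in T$ and $|T|\le d$. By Hölder's inequality and Result 3,
$$\|H_j\|_2^2=\mathbb E[H_jL_j]\le\|H_j\|_4\|L_j\|_{4/3}\le\kappa\|H_j\|_2\,I_j^{3/4}.$$
Using (4), we conclude that
$$\mathbb EG^2-\mathbb E\big(\mathbb E[G\mid\bar x_1]\big)^2=\sum_{T\not\subseteq\{1\}}\|G^T\|_2^2\le\frac Id+\kappa^2\sum_{j\ge2}I_j^{3/2}\le\frac{CK}d+o(1).\tag{9}$$

By Jensen's inequality, in the notation of Lemma 2,
$$\sum_c\mathbb E\big(\mathbb E[G_c\mid\bar x_1]\big)^2\le\sum_c\mathbb E\big(\Pr[h(x)=c\mid x_1]\big)^2=\Pr[h(s,z)=h(s,z')].$$
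Also $\Pr[h(s,z)=h(t,z')]=1/K$. Lemma 2, together with (8) and (9), now gives
$$\tau_1\ge(1-\lambda)^2-\frac2K-CK\sqrt\gamma-\frac{CK^2}d-o(1).$$

Choose $K$ large, then $m$ and $d$ large, and finally $n$ large. The error becomes arbitrarily small, uniformly in the preference, in $\mu$ and in $\lambda\le1$. ∎
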